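\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\fri}{\mathfrak I}
\newcommand{\hr}{\mathcal H}
\newcommand{\kr}{\mathcal K}
\newcommand{\fr}{\mathcal F}
\newcommand{\cn}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\crr}{\mathcal R}
\newcommand{\A}{\mathcal A}
\newcommand{\oC}{\overline C}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bS}{\mathbf S}
\newcommand{\bV}{\mathbf V}
\newcommand{\cc}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\sM}{\mathsf M}
\newcommand{\sT}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\eins}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rnd}{\mathrm{random}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{The Price of Replacing Common Randomness by Correlation\\ on Jammed Quantum Channels}
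\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche and N\"otzel proved that any correlated source, however weak, can replace common randomness on a finite arbitrarily varying quantum channel. We determine what remains of this for a general jammer, who chooses from an arbitrary set of channels at each block length but does not see the source.

Let $\eta>0$ be the strong data processing constant of a finite source. We convert every code that uses common randomness at rate $\kappa$ into one that uses only linearly many samples of the source, with a rate loss arbitrarily close to $\kappa(1/\eta-1)$. This holds for messages and for entanglement. The loss is optimal in the worst case over jammers: for messages with every source, and for entanglement with every source that is binary on the sender's side.

For each individual jammer, correlation sampled at a vanishing rate is worth exactly as much as common randomness of vanishing rate.

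Finally, the theorem of Boche and N\"otzel fails once the jammer hears the past values of a classical input register. For every source without a common part there are finite memoryless channels of this kind whose randomness-assisted capacities grow without bound, while their correlation-assisted capacities stay bounded.
\end{abstract}

\section{Introduction and Historical Remarks}

Suppose that a jammer picks the channel after sender and receiver have fixed their code. Reliable transmission may then be impossible unless the two hold some resource that the jammer does not know. Three such resources will be compared here.

\medskip\noindent
\textbf{1) Common randomness.} Both parties hold the same uniformly distributed key. We keep track of its rate $\kappa$, in bits per channel use.

\medskip\noindent
\textbf{2) Correlation.} The sender sees $X^n$ and the receiver sees $Y^n$, where the pairs $(X_i,Y_i)$ are independent copies of a source $(X,Y)$ with $I(X;Y)>0$. The number $n$ of samples is unrestricted.

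\medskip\noindent
\textbf{3) Sparse correlation.} This is the same, with only one sample for every $r$ channel uses.

\medskip
Without communication, a typical source yields no common random bit at all \cite{gk,wits}. Nevertheless, Ahlswede and Cai \cite{ac} showed that every source achieves the random code capacity of a finite classical arbitrarily varying channel. Boche and N\"otzel \cite{bn} proved this for finite arbitrarily varying quantum channels (AVQCs), for messages and entanglement and for every $r$. Later work treated classical-quantum channels whose jammer knows the input \cite{bcc}, and optical channels \cite{ns}.

These results suggest that cheap correlation can always stand in for expensive common randomness. The proof in \cite{bn} cannot tell whether this is so. It first uses symmetrizability conditions \cite{abbn} to get some positive rate, and then sends a short key in a prefix of the block, following Ahlswede \cite{ahl}. The first step is tied to one model of the jammer. The second breaks down if the jammer can destroy the prefix, or if the key is long.

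We therefore drop all assumptions on the set of channels. The jammer may have memory, act coherently on the whole block, eavesdrop, or obey any constraint. The comparison of the resources is then governed by one number, $\lambda=1/\eta-1$, where $\eta$ is the strong data processing constant of the source \cite{ag,agkn}.

\medskip
First, every bit of key can be replaced by correlation at a price of $\lambda$ transmitted bits or qubits. The number $\lambda$ is known as the least public communication per bit of secret key generated from the source \cite{cn,lcv}. That result presupposes a noiseless authenticated channel. In our setting there may be no usable channel until the key exists. We get around this by placing the reconciliation data inside the very code that the key protects.

The construction draws on several earlier ideas. Langberg \cite{lang} used a tag inside the message to prune a list. Maurer and Wolf \cite{mw} authenticated messages by message-dependent subsets of source samples. We also use soft covering \cite{wyner} and identification codes \cite{ad,hv}.

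\medskip
Second, for every jammer, sparse correlation is equivalent in the limit $r\to\infty$ to a key of vanishing rate. This is a necessary and sufficient condition for the conclusion of \cite{bn}. It recovers that result without symmetrizability and extends it to the fully quantum jammers of \cite{bdnw}.

\medskip
Third, the price $\lambda$ cannot be lowered. For messages we prove this for every source. For entanglement we prove it when the sender's alphabet is binary.

\medskip
Fourth, the loss already occurs on finite memoryless channels, if the jammer hears past inputs in the manner of the delayed adversaries of \cite{djls}. As a consequence, a source can replace common randomness against all jammers if and only if it has a common part in the sense of \cite{gk}, that is, if and only if it already contains common randomness. Gaps between perfectly and imperfectly shared randomness are known in communication complexity \cite{cgms}. We are not aware of an earlier one for capacities under jamming.

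\medskip
Sections \ref{sec:not} and \ref{sec:def} contain notation and definitions, and Section \ref{sec:main} states the results. Sections \ref{sec:conv} to \ref{sec:listen} prove them in the same order.

\section{Notation}\label{sec:not}

Hilbert spaces have finite dimension, $\log$ has base two, $[N]=\{1,\dots,N\}$ and $[t]^+=\max\{t,0\}$. The set of quantum channels from $\hr$ to $\kr$ is $\mathcal C(\hr,\kr)$, and $\pi$ denotes a maximally mixed state. For a channel $\mathcal T$ on $\fr$ and a maximally entangled state $\Phi$ on $\fr\otimes\fr$ we put
\[
F_e(\mathcal T)=\tr\big[\Phi\,(\mathrm{id}\otimes\mathcal T)(\Phi)\big].
\]
We write $H$, $S$, $I$ and $D(\cdot\|\cdot)$ for Shannon entropy, von Neumann entropy, mutual information and relative entropy.

The Weyl operators $W_g$, $g\in\mathbb Z_d^2$, act on $\cc^d$. The first component of $g$ shifts the standard basis. For uniform $g$ we have $\E\,W_g\rho W_g^*=\tr(\rho)\pi$.

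A \emph{source} is a pair $(X,Y)$ with distribution $p$ on a finite set $\bX\times\bY$. We always assume that $I(X;Y)>0$ and that the marginals $p_X,p_Y$ have full support, and we put $L=1/\min_yp_Y(y)$. For a distribution $q$ on $\bX^n$, its image under $p_{Y|X}^{\otimes n}$ is $\hat q$. We set
\begin{equation}\label{eq:eta}
\eta=\sup_{q\ne p_X}\frac{D(\hat q\|p_Y)}{D(q\|p_X)}=\sup_{U-X-Y}\frac{I(U;Y)}{I(U;X)},\qquad \lambda=\frac1\eta-1 .
\end{equation}
The second supremum runs over Markov chains with finite $U$ and $I(U;X)>0$. For the equality see \cite{agkn}.

The source \emph{has a common part} if $f(X)=g(Y)$ almost surely for some nonconstant functions $f,g$. We have $0<\eta\le1$, and $\eta=1$ holds exactly when there is a common part \cite{ag}. If $X$ is a uniform bit and $Y$ differs from it with probability $\alpha$, then $\eta=(1-2\alpha)^2$.

We use two operator inequalities. If $0\le P\le\eins$ and $Q\ge0$, then \cite{hn}
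\begin{equation}\label{eq:hn}
\eins-(P+Q)^{-1/2}P(P+Q)^{-1/2}\le2(\eins-P)+4Q,
\end{equation}
with inverses taken on the support. If moreover $\omega$ is a state, then \cite{winter,on}
\begin{equation}\label{eq:gentle}
\|\omega-\sqrt P\omega\sqrt P\|_1\le2\sqrt{1-\tr P\omega}.
\end{equation}

\section{Definitions}\label{sec:def}

\begin{definition}
A \emph{jammed channel} is a sequence $\fri=(\fri_l)_{l\in\mathbb N}$ of nonempty sets $\fri_l\subset\mathcal C(\hr_l,\kr_l)$.
\end{definition}

A finite AVQC is the case $\fri_l=\{\cn_{s_1}\otimes\dots\otimes\cn_{s_l}:s^l\in\bS^l\}$ with $\bS$ finite. The following model differs from it in a single respect.

\begin{definition}
Let $\bS$ and $\bV$ be finite, and let $\cn_{s,v}\in\mathcal C(\hr,\kr)$ for $s\in\bS$, $v\in\bV$. The associated \emph{finite AVQC with a listening jammer} has input $\cc^{\bV}\otimes\hr$ in each use. At block length $l$ it consists of the channels
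\[
\rho\mapsto\sum_{v^l\in\bV^l}\Big(\bigotimes_{i=1}^l\cn_{\phi_i(v^{i-1}),v_i}\Big)\big(\langle v^l|\rho|v^l\rangle\big),
\]
where the maps $\phi_i:\bV^{i-1}\to\bS$ are arbitrary.
\end{definition}

Thus the first input register is classical, and the jammer learns its value after each use. If only constant maps $\phi_i$ are allowed, this is an ordinary finite AVQC.

\begin{definition}
Let the sender hold $x$ and the receiver $y$, where $(x,y)$ is a random pair with finitely many values. A \emph{message code} of size $M$ consists of states $\rho_{x,m}$ on $\hr_l$ and operators $D_{y,m}\ge0$ on $\kr_l$, $m\in[M]$, with $\sum_mD_{y,m}\le\eins$. Its error is
\[
1-\inf_{\cn\in\fri_l}\E\,\frac1M\sum_m\tr D_{y,m}\cn(\rho_{x,m}).
\]
An \emph{entanglement code} of size $M$ consists of channels $\cP_x\in\mathcal C(\fr,\hr_l)$ and $\crr_y\in\mathcal C(\kr_l,\fr)$ with $\dim\fr=M$. Its error is
\[
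1-\inf_{\cn\in\fri_l}\E\,F_e(\crr_y\circ\cn\circ\cP_x).
\]
The code \emph{uses $K$ keys} if $x=y$ is uniform on $[K]$. It \emph{uses $n$ samples} if $(x,y)$ has distribution $p^{\otimes n}$.
\end{definition}

\begin{definition}
A rate $R\ge0$ is achieved by a sequence of codes if their errors tend to zero and $\liminf\frac1l\log M_l\ge R$. For message codes, the supremum of these rates is denoted by
\begin{itemize}
\item $\oC_\rnd(\fri)$ if any number of keys may be used,
\item $\oC_\kappa(\fri)$ if $K_l$ keys with $\limsup\frac1l\log K_l\le\kappa$ may be used,
\item $\oC(\fri,(X,Y))$ if any number of samples may be used,
\item $\oC(\fri,r,(X,Y))$ if $\lfloor l/r\rfloor$ samples may be used.
\end{itemize}
We put $\oC_{0+}(\fri)=\inf_{\kappa>0}\oC_\kappa(\fri)$. For entanglement codes we write $\A$ in place of $\oC$.
\end{definition}

The error depends on a code only through a finite-dimensional average. By Carath\'eodory's theorem and rational approximation, $\oC_\rnd$ and $\A_\rnd$ therefore agree with the random code capacities of \cite{bn}. They bound the other capacities from above.

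\section{Main Results}\label{sec:main}

The first theorem converts any keyed code into a correlated one.

\begin{theorem}\label{thm:conv}
For every jammed channel, every source and every $\kappa\ge0$,
\[
\oC(\fri,(X,Y))\ge\oC_\kappa(\fri)-\lambda\kappa,\qquad \A(\fri,(X,Y))\ge\A_\kappa(\fri)-\lambda\kappa .
\]
Each rate below these bounds is achieved with $O(l)$ samples.
\end{theorem}

The constant in $O(l)$ depends on the source, on $\kappa$ and on the rates, and it may be large. Sparse sampling is the subject of the next result.

\begin{theorem}\label{thm:sparse}
For every jammed channel, every source and every $r\in\mathbb N$,
\[
\oC_{0+}(\fri)\le\oC(\fri,r,(X,Y))\le\oC_{(\log|\bY|)/r}(\fri).
\]
Hence $\lim_{r\to\infty}\oC(\fri,r,(X,Y))=\oC_{0+}(\fri)$, and $\oC(\fri,r,(X,Y))=\oC_\rnd(\fri)$ holds for all $r$ if and only if $\oC_{0+}(\fri)=\oC_\rnd(\fri)$.

A rate that is achieved with $K_l=2^{o(l)}$ keys is also achieved with $\lceil10\log(lK_l)/I(X;Y)\rceil$ samples. All these statements hold for $\A$ as well.
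\end{theorem}

\begin{remark}
Suppose that $\log|\fri_l|\le2^{o(l)}$. Draw $\lceil l\log(2|\fri_l|)\rceil$ keys at random from a keyed code. By Hoeffding's inequality and a union bound, some such choice raises the error by at most $l^{-1/2}$; this is the elimination technique of \cite{ahl}. So sparse correlation achieves both random code capacities.

This contains the two coding theorems of \cite{bn}. It also covers finite AVQCs with any constraint on the state sequence, and jammers realized by circuits of size $2^{o(l)}$ over a finite gate set. For the finite-dimensional fully quantum jammers of \cite{bdnw}, polynomially many keys suffice by Proposition 5 there, so the same conclusion holds.
\end{remark}

The price in Theorem \ref{thm:conv} is exact.

\begin{theorem}\label{thm:opt}
For all $c,\kappa>0$ there are jammed channels $\fri^{\mathrm{cl}}$ and $\fri^{\mathrm{qu}}$, not depending on the source, such that $\oC_\kappa(\fri^{\mathrm{cl}})\ge c$, $\A_\kappa(\fri^{\mathrm{qu}})\ge c$, and
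\begin{align*}
\oC(\fri^{\mathrm{cl}},(X,Y))&=[c-\lambda\kappa]^+&&\text{for every source,}\\
\A(\fri^{\mathrm{qu}},(X,Y))&=[c-\lambda\kappa]^+&&\text{for every source with }|\bX|=2 .
\end{align*}
\end{theorem}

These two channels act on the block as a whole. The next theorem shows that finite memoryless channels come arbitrarily close to the same loss for messages, and that the loss can be almost total for both tasks.

\begin{theorem}\label{thm:listen}
Let $\kappa>0$. There are finite AVQCs with a listening jammer $\mathfrak L_a$, $a=5,6,\dots$, and numbers $\kappa_a$ with $\kappa_a/a\to\kappa$, such that
\[
\oC_{\kappa_a}(\mathfrak L_a)\ge a-4,\qquad\A_\rnd(\mathfrak L_a)\ge a-2 .
\]
For every source with $\eta<1$ and every $\eta'\in(\eta,1)$ there is a constant $\Gamma$, independent of $a$ and $\kappa$, with
\begin{equation}\label{eq:listen}
\A(\mathfrak L_a,(X,Y))\le\oC(\mathfrak L_a,(X,Y))\le a\Big[1-\kappa\Big(\frac1{\eta'}-1\Big)\Big]^++\Gamma .
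\end{equation}
In particular, $\oC(\mathfrak L_a,(X,Y))/a\to[1-\lambda\kappa]^+$ for such a source. If $\lambda\kappa>1$, both correlation-assisted capacities stay bounded as $a\to\infty$.
\end{theorem}

\begin{corollary}\label{cor}
For a source, the following are equivalent.
\begin{enumerate}
\item[(i)] The source has a common part.
\item[(ii)] $\oC(\fri,(X,Y))=\oC_\rnd(\fri)$ and $\A(\fri,(X,Y))=\A_\rnd(\fri)$ for every jammed channel.
\item[(iii)] At least one of these two identities holds for every finite AVQC with a listening jammer.
\end{enumerate}
\end{corollary}

\section{Turning Keys into Correlation}\label{sec:conv}

We begin with some routine facts about codes.

\begin{lemma}\label{lem:basic}
(a) Let $\mathcal T$ be a channel on $\fr'\otimes\cc^B$, and let $\Phi'$ be maximally entangled on $\fr'\otimes\fr'$. Then
\[
F_e(\mathcal T)\le\frac1B\sum_b\tr\big[(\Phi'\otimes\pr b)\,(\mathrm{id}\otimes\mathcal T)(\Phi'\otimes\pr b)\big].
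\]
In particular, an entanglement code gives a message code of the same size and no larger error.

(b) The size of a code can be lowered to any smaller value, multiplying its error by at most $4$.

(c) The number of keys can be raised to any larger value, multiplying the error by at most $2$.
\end{lemma}

\begin{proof}
(a) The maximally entangled projector on $\cc^B\otimes\cc^B$ is at most $\sum_b\pr{bb}$. Measuring the reference system commutes with $\mathcal T$, which gives the inequality. For the last claim take $\dim\fr'=1$.

(b) Let $M'\le M$ and $j=\lfloor M/M'\rfloor$, so that $jM'\ge M/2$. For messages, keep $jM'$ of them, which at most doubles the error, and merge them in groups of $j$.

For entanglement, let $V$ be a Stinespring isometry of $\mathcal T=\crr_y\circ\cn\circ\cP_x$. For a suitable unit vector $e$ of the environment,
\[
M^{-1}\|V-\eins\otimes e\|_2^2=2-2\sqrt{F_e(\mathcal T)}\le2(1-F_e(\mathcal T)).
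\]
Restrict to a fixed subspace of dimension $jM'$. The normalized squared norm on the left at most doubles, and it bounds the infidelity on that subspace. Write the subspace as $\cc^{M'}\otimes\cc^j$, feed $\pi$ into the second factor, and discard that factor at the output.

(c) Map $K'\ge K$ keys onto $[K]$ as evenly as possible. Each old key then has probability at most $2/K$.
\end{proof}

The idea of the conversion is as follows. The sender computes from $X^n$ a tag that looks uniform. One part of the tag serves as the key, and the other part occupies some of the transmitted data. The receiver does not know the key, so he tries all $K$ decoders at once. He uses $Y^n$ to discard false candidates before he measures.

\begin{definition}
An $(n,\delta,\beta)$\emph{-tag system} on $[M']\times[T]$ consists of distributions $q_w$ on $\bX^n$ and sets $G_w\subset\bY^n$, for $w=(m,t)\in[M']\times[T]$, such that
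\begin{gather}
\frac1{M'}\sum_m\Big\|\frac1T\sum_tq_{m,t}-p_X^{\otimes n}\Big\|_1+\frac1{M'T}\sum_w\big(1-\hat q_w(G_w)\big)\le\delta,\label{eq:T1}\\
\hat q_w(G_{w'})\le\beta\qquad\text{for all }w\ne w'.\label{eq:T2}
\end{gather}
\end{definition}

Condition \eqref{eq:T2} is required for every pair of indices. This is what makes the following lemma independent of the jammer.

\begin{lemma}\label{lem:conv}
Let a code with $K$ keys, size $M=M'B$ and error $\eps$ be given. Put $T=KB$ and $\gamma=2\eps+\delta+4K\beta$.

(a) For a message code, an $(n,\delta,\beta)$-tag system on $[M']\times[T]$ yields a message code with $n$ samples, size $M'$ and error at most $\gamma$.

(b) For an entanglement code, an $(n,\delta,\beta)$-tag system on $[1]\times[T]$ yields an entanglement code with $n$ samples, size $M'$ and error at most $3\sqrt\gamma$.
\end{lemma}

\begin{proof}
(a) Identify $w=(m,t)$, where $t=(k,b)\in[K]\times[B]$, with key $k$ and message $(m,b)$ of the given code. Write $\rho_w$ and $D_w$ for its states and decoding operators. Then $\sum_wD_w\le K\eins$.

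Given $m$ and $x\in\bX^n$, the sender draws $t$ with probability proportional to $q_{m,t}(x)$, or arbitrarily if all these numbers vanish. She sends $\rho_{m,t}$. Given $y\in\bY^n$, the receiver forms $\Sigma_y=\sum_{w:\,y\in G_w}D_w$ and measures with
\[
\Lambda_{y,w}=\Sigma_y^{-1/2}D_w\Sigma_y^{-1/2}\quad\text{if }y\in G_w,\qquad\Lambda_{y,w}=0\quad\text{otherwise}.
\]
He outputs the first component of $w$.

Compare this with the ideal experiment in which $w$ is uniform, $x\sim q_w$, and $y$ is drawn from $p_{Y|X}^{\otimes n}(\cdot|x)$. Given $(m,x)$, the pair $(t,y)$ has the same distribution in both experiments. Their total variation distance is therefore half the first term in \eqref{eq:T1}.

Fix $\cn\in\fri_l$. By \eqref{eq:hn}, the probability of missing $w$ in the ideal experiment is at most the average over $w$ of
\[
1-\hat q_w(G_w)+2\tr(\eins-D_w)\cn(\rho_w)+4\sum_{w'\ne w}\hat q_w(G_{w'})\tr D_{w'}\cn(\rho_w).
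\]
The second term averages to at most $2\eps$. The third is at most $4K\beta$, by \eqref{eq:T2} and $\sum_{w'}D_{w'}\le K\eins$. Together with \eqref{eq:T1}, this shows that $w$ is missed with probability at most $\gamma$ in both experiments.

(b) Write $\fr=\fr'\otimes\cc^B$ and $w=(k,b)$. Define
\[
\rho_w=\cP_k(\pi\otimes\pr b),\qquad D_w=\crr_k^*(\eins\otimes\pr b).
\]
By Lemma \ref{lem:basic}(a), this is a message code of size $B$ with $K$ keys and error at most $\eps$. Apply the construction of (a) to it, with a single value of $m$.

The sender draws $w$ as above and encodes by $\rho\mapsto\cP_k(\rho\otimes\pr b)$. The receiver applies the instrument with Kraus operators $\sqrt{\Lambda_{y,w}}$, completed arbitrarily. On outcome $(k,b)$ he applies $\crr_k$ and discards $\cc^B$.

Put
\[
\omega_w=(\mathrm{id}\otimes\cn\circ\cP_k)(\Phi'\otimes\pr b),\qquad\Pi_w=(\mathrm{id}\otimes\crr_k^*)(\Phi'\otimes\eins).
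\]
Then $0\le\Pi_w\le\eins$, and the output marginal of $\omega_w$ is $\cn(\rho_w)$. By \eqref{eq:gentle}, the fidelity given $(w,y)$ is at least
\[
\tr\Pi_w\sqrt{\Lambda_{y,w}}\,\omega_w\sqrt{\Lambda_{y,w}}\ \ge\ \tr\Pi_w\omega_w-2\sqrt{1-\tr\Lambda_{y,w}\cn(\rho_w)} .
\]
In the ideal experiment the first term averages to at least $1-\eps$, by Lemma \ref{lem:basic}(a). The subtracted term averages to at most $2\sqrt\gamma$, by concavity. The real error is thus at most $\delta/2+\eps+2\sqrt\gamma$. This is at most $3\sqrt\gamma$ if $\gamma\le1$, and otherwise there is nothing to prove.
\end{proof}

It remains to construct tags with the best ratio between $\log T$ and $\log(1/\beta)$.

\begin{lemma}\label{lem:long}
Let $U-X-Y$ be a Markov chain with finite $U$, and let $\zeta,\mu>0$. There are $b\in\mathbb N$ and numbers $\delta_\nu\to0$ with the following property. If
\[
T\ge2^{\nu(I(U;X)+\zeta)}\quad\text{and}\quad M'T\le2^{\mu\nu},
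\]
then there is a $(b\nu,\delta_\nu,2^{-\nu(I(U;Y)-\zeta)})$-tag system on $[M']\times[T]$.
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1)$ with $\theta\log L\le\zeta/2$, and choose $b$ with $\theta\log b\ge\mu+1$. A word in $[b]^\nu$ agrees with at most $2^\nu b^{(1-\theta)\nu}$ words in $\theta\nu$ or more places. A greedy choice therefore gives at least $2^{\mu\nu}$ words, any two of which agree in fewer than $\theta\nu$ places. Assign distinct such words $c(w)$ to the indices $w$. Label the $n=b\nu$ samples by $[\nu]\times[b]$, and put $A_w=\{(j,c_j(w)):j\in[\nu]\}$.

Draw $u_w\sim p_U^{\otimes\nu}$ independently for each $w$. Let $q_w$ be the product distribution with factor $p_{X|U}(\cdot|u_{w,j})$ at $(j,c_j(w))$ and factor $p_X$ outside $A_w$. Put
\[
G_w=\big\{y:\hat q_w(y)\ge2^{\nu(I(U;Y)-\zeta/2)}p_Y^{\otimes n}(y)\big\}.
\]
This set depends only on the coordinates in $A_w$, and $p_Y^{\otimes n}(G_w)\le2^{-\nu(I(U;Y)-\zeta/2)}$. For $w\ne w'$ we have $|A_w\cap A_{w'}|<\theta\nu$. So the marginal of $\hat q_w$ on $A_{w'}$ is at most $L^{\theta\nu}p_Y^{\otimes\nu}$. This proves \eqref{eq:T2} for every choice of the $u_w$.

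By the law of large numbers, $\E\,\hat q_w(G_w)\to1$. For fixed $x$, the ratios $\ell_w=q_w(x)/p_X^{\otimes n}(x)$ are independent with mean one. Split each of them at the level $\tau=2^{\nu(I(U;X)+\zeta/2)}$. The part below this level has variance at most $\tau$, so
\[
\E\Big|\frac1T\sum_t\ell_{m,t}-1\Big|\le\sqrt{\tau/T}+2\,\E\big[\ell_{m,1};\ \ell_{m,1}>\tau\big].
\]
The first term is at most $2^{-\nu\zeta/4}$. Now average over $x\sim p_X^{\otimes n}$. The last expectation becomes the probability that a sum of $\nu$ independent copies of $\log(p_{X|U}(X|U)/p_X(X))$ exceeds $\log\tau$, and this tends to zero.

The expectation of the left side of \eqref{eq:T1} thus tends to zero, uniformly in $M'$ and $T$. Fix a realization for which it is at most its mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $R>0$ be smaller than $\oC_\kappa(\fri)$, or smaller than $\A_\kappa(\fri)$. Choose $U$ with $I(U;Y)>0$, and let $0<\zeta<I(U;Y)$. By Lemma \ref{lem:basic}, for large $l$ there are codes with vanishing error and
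\[
K=2^{\lceil(\kappa+\zeta)l\rceil},\qquad M=2^{\lfloor Rl\rfloor}.
\]
Put
\[
\nu=\Big\lceil\frac{(\kappa+2\zeta)l}{I(U;Y)-\zeta}\Big\rceil,\qquad T=2^{\lceil\nu(I(U;X)+\zeta)\rceil},\qquad B=T/K .
\]
Since $I(U;X)\ge I(U;Y)$, the number $B$ is an integer for large $l$. The size $M'=M/B$ has rate
\[
R'=R+\kappa+\zeta-(\kappa+2\zeta)\frac{I(U;X)+\zeta}{I(U;Y)-\zeta}.
\]
We may assume $R'>0$, so that $M'$ is an integer for large $l$.

We have $M'T=KM\le2^{\mu\nu}$ for a constant $\mu$. Lemma \ref{lem:long} gives tag systems with $O(l)$ samples, $\delta\to0$ and $K\beta\le2^{1-\zeta l}$. By Lemma \ref{lem:conv}, the rate $R'$ is achieved. Let $\zeta\to0$ and optimize over $U$ using \eqref{eq:eta}. Then $R'$ approaches $R-\lambda\kappa$.
\end{proof}

\section{Sparse Correlation}\label{sec:sparse}

With few samples we cannot give each index its own sample positions. We use an identification code instead. In this section $I$ stands for $I(X;Y)$.

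\begin{lemma}\label{lem:short}
There are numbers $\delta_n\to0$ with the following property. If $n$ is large, $T\ge|\bX|^n$ and $\log(M'T)\le2^{nI/5}$, then there is an $(n,\delta_n,2^{-nI/4})$-tag system on $[M']\times[T]$.
\end{lemma}

\begin{proof}
For $x\in\bX^n$ let
\[
G(x)=\{y:p_{Y|X}^{\otimes n}(y|x)\ge2^{0.9nI}p_Y^{\otimes n}(y)\}.
\]
Then $p_Y^{\otimes n}(G(x))\le2^{-0.9nI}$. For each $w$, draw $N=\lceil2^{nI/2}\rceil$ points independently from $p_X^{\otimes n}$. Let $q_w$ be their empirical distribution, and let $G_w$ be the union of their sets $G(x)$. Then $p_Y^{\otimes n}(G_w)\le2^{1-0.4nI}$.

The expectation of the first term in \eqref{eq:T1} is at most $\sqrt{|\bX|^n/(TN)}\le N^{-1/2}$. That of the second tends to zero by the law of large numbers. By Markov's inequality, \eqref{eq:T1} holds with probability at least $1/2$ for suitable $\delta_n\to0$.

Let $w\ne w'$, and condition on $G_{w'}$. Then $\hat q_w(G_{w'})$ is an average of $N$ independent $[0,1]$-valued variables, each of mean at most $2^{1-0.4nI}$. By Chernoff's bound, for large $n$ it exceeds $\beta=2^{-nI/4}$ with probability at most
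\[
\exp(-N\beta/2)\le\exp(-2^{nI/4}/2).
\]
There are at most $\exp(2\cdot2^{nI/5})$ pairs $(w,w')$. So \eqref{eq:T2} holds with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
The argument is the same for both tasks. Let $R>0$ be achieved with $K_l$ keys, where $\limsup\frac1l\log K_l\le\kappa<\infty$. By Lemma \ref{lem:basic} we may assume that $M_l$ is a power of two and that $\frac1l\log M_l\to R$. Put
\[
n=\lceil10\log(lK_l)/I\rceil,\qquad B=2^{\lceil n\log|\bX|\rceil}.
\]
Then $\log(K_lM_l)=O(l)$, whereas $2^{nI/5}\ge l^2$. Also $K_l2^{-nI/4}\to0$. Lemmas \ref{lem:short} and \ref{lem:conv} show that $n$ samples achieve the rate $R-10\kappa(\log|\bX|)/I$, whenever this is positive.

For $\kappa=0$ this is the claim about the number of samples. For $\kappa<I/(10r)$ we have $n\le\lfloor l/r\rfloor$ eventually. Letting $\kappa\to0$ gives the lower bound.

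For the upper bound, let $n=\lfloor l/r\rfloor$. A uniform key with $l|\bY|^n$ values can be mapped to a variable whose distribution is within total variation distance $1/l$ of $p_Y^{\otimes n}$. The receiver uses this variable as $Y^n$. The sender draws $X^n$ privately from the conditional distribution given $Y^n$. This simulates any code with $n$ samples, at key rate at most $(\log|\bY|)/r$.
\end{proof}

\section{Optimality of the Price}\label{sec:opt}

We need the strong data processing inequality for a quantum system in the role of $U$. The classical case is well known. The integral representation in the proof is standard in the study of monotone metrics \cite{lr}.

\begin{lemma}\label{lem:sdpi}
Let $A$ be a system whose state depends on $(X^n,Y^n)$ only through $X^n$. If $A$ is classical, or if $|\bX|=2$, then $I(A;Y^n)\le\eta\,I(A;X^n)$.
\end{lemma}

\begin{proof}
Granted the case $n=1$, the chain rule and data processing give
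\[
I(A;Y^n)=\sum_iI(AY^{i-1};Y_i)\le\sum_iI(AX^{i-1};Y_i)\le\eta\sum_iI(AX^{i-1};X_i)=\eta\,I(A;X^n).
\]
For $n=1$ and classical $A$, the claim is \eqref{eq:eta}.

Now let $n=1$ and $\bX=\{0,1\}$. By continuity we may assume that the two states $\rho_0,\rho_1$ of $A$ are invertible. Put $\bar t=\E X$ and $t_Y=\E[X|Y]$. For $\psi\in C^2[0,1]$ define
\[
\Delta(\psi)=\eta\big(\E\psi(X)-\psi(\bar t)\big)-\big(\E\psi(t_Y)-\psi(\bar t)\big).
\]
This is a continuous linear functional of $\psi''$. With $\rho_t=(1-t)\rho_0+t\rho_1$, the claim is that $\Delta(\psi)\ge0$ for $\psi(t)=\tr\rho_t\ln\rho_t$.

Let $b>0$ and $f(t)=1-t+tb$. Apply the first formula in \eqref{eq:eta} to the distribution $q$ proportional to $fp_X$. This gives $\Delta(f\ln f)\ge0$, and we have $(f\ln f)''=(b-1)^2/f$. So $\Delta(\psi)\ge0$ whenever $\psi''(t)=1/(1-t+tb)$ with $b\ne1$. The case $b=1$ follows by continuity.

Put $\xi=\rho_1-\rho_0$, and let $r_i$ be the eigenvalues of $\rho_t$. In an eigenbasis of $\rho_t$,
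\[
\frac{d^2}{dt^2}\tr\rho_t\ln\rho_t=\sum_{i,j}|\xi_{ij}|^2\frac{\ln r_i-\ln r_j}{r_i-r_j}=\int_0^1\langle\xi,\mathbb M_{t,s}^{-1}\xi\rangle\,ds ,
\]
where the quotient is read as $1/r_i$ if $r_i=r_j$. Here $\mathbb M_{t,s}(Z)=s\rho_tZ+(1-s)Z\rho_t$, which is positive definite for the Hilbert--Schmidt inner product.

We have $\mathbb M_{t,s}=(1-t)\mathbb M_{0,s}+t\,\mathbb M_{1,s}$. Diagonalizing $\mathbb M_{0,s}^{-1/2}\mathbb M_{1,s}\mathbb M_{0,s}^{-1/2}$ writes the integrand as $\sum_jw_j/(1-t+tb_j)$, where $w_j\ge0$ and $b_j>0$ depend on $s$ but not on $t$. Hence $\Delta(\psi)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
\emph{The channels.} Let $K=2^{\lceil\kappa l\rceil}$, $d=2^{\lceil cl\rceil}$ and $\hr_l=\cc^K\otimes\cc^d$. The jammer chooses a block-diagonal projection
\[
E=\sum_k\pr k\otimes E_k\quad\text{with}\quad\tr E\le Kd/l .
\]
For an input $\omega$, put $\omega_k=\langle k|\omega|k\rangle$. The channel draws a uniformly random function $h:[K]\to\mathbb Z_d^2$. It outputs $h$ together with the state
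\[
\sum_kW_{h(k)}(\eins-E_k)\omega_k(\eins-E_k)W_{h(k)}^*+\tr(E\omega)\,\pi .
\]
This defines $\fri^{\mathrm{qu}}$. In $\fri^{\mathrm{cl}}$, the whole input is first measured in the standard basis, and $E$ is diagonal. In both cases the jammer can block any small part of the input space, and a receiver who does not know $k$ sees a scrambled state.

\emph{Achievability.} With a key $k$, the sender puts $k$ into the first register and the receiver undoes $W_{h(k)}$. For $\fri^{\mathrm{qu}}$ the fidelity is at least $(1-\tr E_k/d)^2$, which averages to at least $1-2/l$. For $\fri^{\mathrm{cl}}$, basis states are decoded with average error at most $1/l$. So both keyed capacities are at least $c$, and Theorem \ref{thm:conv} gives the lower bounds.

\emph{Converse.} By Lemma \ref{lem:basic}, it suffices to consider message codes of size $M=2^{\lfloor Rl\rfloor}$, with $R>0$, any number $n$ of samples, and error $\eps\to0$. Let $\sM$ be the uniform message. Let $A$ be the input system after the first register has been measured, or, for $\fri^{\mathrm{cl}}$, after both have been measured. Write $\omega_{m,y}$ for its state given $\sM=m$ and $Y^n=y$, and $\bar\omega$ for the average state.

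The decoding operators $D_{y,h,m}$ act on $\cc^d$. Since $\sM$, $Y^n$ and $h$ are independent,
\begin{equation}\label{eq:trace}
\E\tr D_{Y^n,h,\sM}\le d/M .
\end{equation}

\emph{Step 1: the input is nearly maximally mixed.} Let the jammer take the projection $E$ onto eigenvectors for the $\lfloor Kd/l\rfloor$ largest eigenvalues of $\bar\omega$. These eigenvectors can be chosen so that $E$ is admissible. By \eqref{eq:trace}, the success probability is at most $1-\tr E\bar\omega+1/M$. Hence $\tr E\bar\omega\le\eps+1/M$. All other eigenvalues of $\bar\omega$ are at most $l/(Kd)$. Therefore
\begin{equation}\label{eq:s1}
S(A)\ge(1-\eps-1/M)\log(Kd/l)=(\kappa+c)l-o(l).
\end{equation}

\emph{Step 2: message and source leave little uncertainty.} Let the jammer take $E=0$, and put $\theta=M/(ld)$. Let $\omega'$ be the part of $\omega_{m,y}$ with eigenvalues below $\theta$, and let $\tau=\tr\omega'$. Its contribution to the output is $\sigma_h=\sum_kW_{h(k)}\omega'_kW_{h(k)}^*$. The summands are independent, with means $\tr(\omega_k')\pi$. Thus
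\[
\E_h\|\sigma_h-\tau\pi\|_2^2=\sum_k\|\omega'_k-\tr(\omega'_k)\pi\|_2^2\le\tr(\omega')^2\le\theta .
\]
By Cauchy--Schwarz and \eqref{eq:trace}, these parts contribute at most $1/M+\sqrt{\theta d/M}$ to the success probability. The remaining parts contribute at most $1-\E\tau$. So
\[
\E\tau\le\eps+1/M+l^{-1/2}\to0 .
\]
In particular $\theta\le1$ for large $l$. Then $S(\omega_{m,y})\le\log(1/\theta)+\tau\log(Kd)+1$, and hence
\begin{equation}\label{eq:s2}
S(A|\sM Y^n)\le(c-R)l+o(l).
\end{equation}

\emph{Step 3: the source cannot close the gap.} Apply Lemma \ref{lem:sdpi} for each message. It gives
\[
I(A;Y^n|\sM)\le\eta\,I(A;X^n|\sM)\le\eta\,S(A|\sM).
\]
Therefore
\[
S(A|\sM Y^n)\ge(1-\eta)S(A|\sM)\ge(1-\eta)\big(S(A)-\log M\big).
\]
With \eqref{eq:s1} and \eqref{eq:s2} we obtain $c-R\ge(1-\eta)(\kappa+c-R)$. This is $R\le c-\lambda\kappa$.
\end{proof}

\section{A Jammer Who Listens}\label{sec:listen}

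Here we need a form of strong data processing that tolerates a violation of the Markov condition. It belongs to the theory of hypercontractivity \cite{ag,nair}, and we include a direct proof.

\begin{lemma}\label{lem:robust}
Let $\eta<\eta'<1$. There is a constant $\Lambda$ such that, for every $n$ and every finite random variable $Z$ jointly distributed with $(X^n,Y^n)$,
\[
I(Z;Y^n)\le\eta'I(Z;X^n)+\Lambda\,I(Z;Y^n|X^n).
\]
\end{lemma}

\begin{proof}
We use natural logarithms. Choose $t>0$ with $(1+t)L^t\eta\le\eta'$, and put $\Lambda=1+1/t$.

Let $n=1$. Let $Q$ be the distribution of $(X,Y)$ given a value of $Z$, put $q=Q_X$, and let $u=\hat q/p_Y\in[0,L]$. The Gibbs variational principle gives
\[
t\,\E_{Q_Y}\ln u\le D(Q_Y\|\hat q)+\ln\E_{p_Y}u^{1+t}.
\]
Since $D(Q_Y\|p_Y)=D(Q_Y\|\hat q)+\E_{Q_Y}\ln u$ and $\E_{p_Y}u=1$, it follows that
\[
D(Q_Y\|p_Y)\le\Lambda D(Q_Y\|\hat q)+\E_{p_Y}\varphi_t(u),\qquad\varphi_t(u)=\frac{u^{1+t}-1-(1+t)(u-1)}t .
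\]
Let $\varphi_0(u)=u\ln u-u+1$. Both $\varphi_t$ and $\varphi_0$ vanish at $1$ together with their derivatives, and $\varphi_t''\le(1+t)L^t\varphi_0''$ on $(0,L]$. Hence
\[
\E_{p_Y}\varphi_t(u)\le(1+t)L^tD(\hat q\|p_Y)\le\eta'D(q\|p_X).
\]
By data processing, $D(Q_Y\|\hat q)\le D(Q\|q\,p_{Y|X})$. Averaging over $Z$ proves the case $n=1$.

For general $n$, rewrite the claim as
\[
I(Z;Y^n)+(\Lambda-\eta')I(Z;X^n)\le\Lambda\,I(Z;X^nY^n).
\]
Put $Z_i=(Z,X^{i-1},Y^{i-1})$. Independence of the pairs gives
\[
I(Z;Y^n)\le\sum_iI(Z_i;Y_i),\quad I(Z;X^n)\le\sum_iI(Z_i;X_i),\quad I(Z;X^nY^n)=\sum_iI(Z_i;X_iY_i).
\]
Since $\Lambda\ge\eta'$, summing the case $n=1$ over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:listen}]
\emph{The channel.} Let $d=2^a$, $\hr=\cc^d$ and $|\bV|=N=a\,2^{\lceil(1+\kappa)a\rceil}$. The jammer's states are the subsets $s\subset\bV$ of size $N/a$.

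If $v\in s$, then $\cn_{s,v}$ outputs an erasure symbol. Otherwise it draws a uniformly random function $h:\bV\to\mathbb Z_d^2$ and outputs $h$ together with $W_{h(v)}\rho W_{h(v)}^*$. So the jammer erases exactly those uses in which he guesses the classical input. We write $J\subset[l]$ for the set of unerased uses.

\emph{Codes with a key.} Suppose that $v^l$ is uniform. Then for every strategy the uses are erased independently with probability $1/a$.

To send entanglement, take $v^l$ as the key and let the receiver undo the Weyl operators. Averaged over the key, this is a memoryless erasure channel with coherent information $(1-2/a)\log d=a-2$. This rate is achievable \cite{dev}.

To send messages, let $M=2^{(a-4)l}$ and $K=N^l/M$. The key rate is $\kappa_a=\log N-a+4$, and $\kappa_a/a\to\kappa$. Encode by a random bijection $[K]\times[M]\to\bV^l$, and put $|0\rangle$ into each quantum register. For uniform key and message, $v^l$ is uniform. For $i\in J$ the receiver learns a uniformly random function $g_i:\bV\to\mathbb Z_d$ and the value $g_i(v_i)$. We may draw the $g_i$ for all $i$ in advance.

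With probability tending to one, $|J|\ge(1-2/a)l$. In that case decoding can fail only if some other codeword with the same key has the same $g_i$-values in at least $(1-2/a)l$ places. This last event does not involve the jammer. Its probability, averaged over the bijection, is at most
\[
2M\,2^l\,(1/N+1/d)^{(1-2/a)l}\le2^{1-2l/a}.
\]
Fixing a good bijection proves $\oC_{\kappa_a}(\mathfrak L_a)\ge a-4$.

\emph{Converse.} The first inequality in \eqref{eq:listen} follows from Lemma \ref{lem:basic}(a). Consider a message code of size $M$ with $n$ samples and error $\eps$. Let $\sM$ be the uniform message, and let $V\in\bV^l$ be the measured content of the classical registers. The joint distribution of $(\sM,X^n,Y^n,V)$ does not depend on the jammer, and $V-(\sM,X^n)-Y^n$ is a Markov chain.

\emph{Step 1: the attack.} In use $i$, the jammer chooses the $N/a$ most likely values of $V_i$ given $V^{i-1}$. Then $J$ is a function of $V$. Every value outside the chosen set has conditional probability at most $a/N\le2^{-(1+\kappa)a}$. Conditioning successively, we get for every $T\subset[l]$ and $u\in\bV^T$
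\begin{equation}\label{eq:spread}
\Pr[T\subset J,\ V_T=u]\le2^{-(1+\kappa)a|T|}.
\end{equation}
Let $B$ denote the unerased quantum outputs. Let $h=(h_1,\dots,h_l)$, which is independent of $(\sM,X^n,Y^n,V)$, and put $\Theta=(\sM,Y^n,J)$. Fano's inequality and Holevo's bound give
\begin{equation}\label{eq:fano}
(1-\eps)\log M-1\le I(\sM;Y^nJhB)\le l+a\,\E|J|-S(B|\Theta h).
\end{equation}

\emph{Step 2: unknown inputs become output entropy.} Given $\Theta=\vartheta$ and $h$, the state of $B$ is
\[
\sigma^h=\sum_vP(v|\vartheta)\rho_v^h .
\]
Here $\rho_v^h$ arises from a state that depends only on $(v,\vartheta)$ by applying $W_{h_i(v_i)}$ for each $i\in J$.

Let $\operatorname{dist}(v,v')$ be the number of $i\in J$ with $v_i\ne v_i'$. For each such $i$, averaging over $h_i(v_i)$ depolarizes the $i$-th factor of $\rho_v^h$ and leaves $\rho_{v'}^h$ unchanged. Hence
\[
\E_h\tr\rho_v^h\rho_{v'}^h\le d^{-\operatorname{dist}(v,v')}.
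\]
Using $\tr\rho\log\sigma\le\log\tr\rho\sigma$ and Jensen's inequality, we get
\[
S(B|\Theta h)\ge-\E\log\Xi(V,\Theta),\qquad\Xi(v,\vartheta)=\sum_{v'}P(v'|\vartheta)\,d^{-\operatorname{dist}(v,v')}.
\]
Sort the $v'$ by the subset of $J$ on which they agree with $v$. This gives
\[
\Xi(v,\vartheta)\le2^l\max_{T\subset J}\,d^{-|J\setminus T|}\Pr[V_T=v_T\,|\,\Theta=\vartheta].
\]
Let $\sT=\sT(V,\Theta)\subset J$ attain the maximum, and put $Z=(\sT,V_{\sT})$.

For each $\vartheta$, the numbers $2^{-l}\Pr[V_T=u|\Theta=\vartheta]$ form a probability distribution on the pairs $(T,u)$. The expected negative logarithm of this distribution, evaluated at $Z$, is at least $H(Z|\Theta)$. Also $H(Z|\Theta)\ge H(Z|\sM Y^n)-l$. Therefore
\[
S(B|\Theta h)\ge a\,\E|J|-a\,\E|\sT|+H(Z|\sM Y^n)-3l .
\]
Inserting this into \eqref{eq:fano} yields
\begin{equation}\label{eq:mid}
(1-\eps)\log M-1\le a\,\E|\sT|-H(Z|\sM Y^n)+4l .
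\end{equation}

\emph{Step 3: the source explains only a fraction of $Z$.} Since $\sT\subset J$, inequality \eqref{eq:spread} gives
\[
H(Z)\ge(1+\kappa)a\,\E|\sT| .
\]
The variable $Z$ is a function of $(V,\sT)$, and $\sT$ takes at most $2^l$ values. By the Markov chain above, $I(Z;Y^n|X^n\sM)\le l$. Lemma \ref{lem:robust}, applied for each message, now gives
\[
I(Z;Y^n|\sM)\le\eta'H(Z|\sM)+\Lambda l .
\]
Hence
\[
H(Z|\sM Y^n)\ge(1-\eta')\big((1+\kappa)a\,\E|\sT|-\log M\big)-\Lambda l .
\]
Combining this with \eqref{eq:mid} and $\E|\sT|\le l$, we obtain
\[
(\eta'-\eps)\log M\le1+al\,[\eta'-(1-\eta')\kappa]^++(4+\Lambda)l .
\]
This proves \eqref{eq:listen} with $\Gamma=(4+\Lambda)/\eta'$.

Theorem \ref{thm:conv} gives $\oC(\mathfrak L_a,(X,Y))\ge a-4-\lambda\kappa_a$. Letting $a\to\infty$ and then $\eta'\to\eta$ gives the stated limit. If $\lambda\kappa>1$, the bracket in \eqref{eq:listen} vanishes for $\eta'$ close to $\eta$.
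\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Suppose that the source has a common part. From sufficiently many samples, both parties can compute the same key, of any prescribed size and arbitrarily close to uniform. So (i) implies (ii), and (ii) clearly implies (iii).

If (i) fails, then $\eta<1$. Theorem \ref{thm:listen} with $\kappa>1/\lambda$ and large $a$ gives a channel that violates both identities.
\end{proof}

\medskip\noindent
\emph{Final Remarks.} One case of the optimality question is left open, namely entanglement transmission with $|\bX|\ge3$. The worst-case loss per key bit is then at most $1/\eta-1$, by Theorem \ref{thm:conv}. It is at least $1-\eta$, as one sees from $\mathfrak L_a$ with $\kappa$ just above $1/\lambda$, since the entanglement code there has key rate $\log N$. The upper value is exact for every source for which Lemma \ref{lem:sdpi} holds with quantum $A$.

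We also have not determined the exact loss for a key of positive rate when the sampling rate is fixed, or when the jammer has partial knowledge of the source.

\end{document}
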